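# Goodness-of-fit for copula densities over dense and sparse Besov balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric model for a copula density is tested from $n$ observations with unknown margins. The alternatives lie in a ball of $B^s_{p,\infty}([0,1]^d)$ and are separated from the model in $L_2$. Gayraud and Tribouley found the adaptive minimax rate for $d=2$, $p\ge2$, $s\ge1/2$ and bounded alternatives, and left the sparse case $p<2$ open. We treat all $d\ge2$, all $1\le p\le\infty$ and all $s>d(1/p-1/2)_+$, with no bound on the alternatives. The rate has three zones. In two of them it is polynomially slower than the rate known in Gaussian white noise. One rank test attains the rate adaptively, with the exact power of $\log\log n$, except on one segment of values of $(s,1/p)$ where our bounds differ by a power of $\log n$.

## 1. Introduction

By Sklar's theorem, a random vector with continuous margins is described by these margins and by a unique copula, which carries its dependence. Copulas are usually chosen from parametric families, and the choice has to be checked against the data. Many tests exist for this purpose: see Fermanian (2005), the review by Genest, Rémillard and Beaudoin (2009), and more recently Can, Einmahl and Laeven (2020) and Baringhaus and Grübel (2025).

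The minimax approach asks for the smallest distance from the model at which all regular alternatives can be detected. Gayraud and Tribouley (2009) answered this question for bounded bivariate copula densities in $B^s_{p,\infty}$, with $p\ge2$ (the **dense case**) and unknown $s\ge1/2$. Their rate is $(n/\sqrt{\log\log n})^{-s/(2s+1)}$. They observed that densities with high peaks call for $p<2$ (the **sparse case**), and left open both the rate and the construction of a test in that case.

In Gaussian white noise the sparse case was solved by Lepski and Spokoiny (1999); see also Spokoiny (1996) and Ingster and Suslina (2003). For independent samples, the theory mainly covers Hölder, Sobolev and $B^s_{2,\infty}$ classes. This is so for goodness-of-fit (Ingster, 2000; Fromont and Laurent, 2006; Balakrishnan and Wasserman, 2019; Chhor and Carpentier, 2021) and for independence (Berrett, Kontoyiannis and Samworth, 2021; Albert et al., 2022). Fromont, Laurent and Reynaud-Bouret (2011) consider weak Besov bodies, for bounded Poisson intensities.

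We solve the copula problem for every $p\ge1$. Put

$$\sigma=s/d,\qquad \eta=(1/p-1/2)_+ .$$

Testing at a vanishing distance requires $\sigma>\eta$. In that range, and apart from logarithmic terms, the rate is $n^{-\beta}$ with $\beta$ as follows.

| Zone | Parameters | $\beta$ |
|---|---|---|
| I | outside II and III, in particular $p\ge2$ | $\dfrac{2\sigma-\eta}{1+4\sigma-2\eta}$ |
| II | $0<4\eta<\sigma<\frac1{12}+\frac\eta2$ | $\dfrac{2(\sigma-\eta)}{1+4\sigma-10\eta}$ |
| III | $\sigma\le4\eta$ and $2(2\sigma-\eta)(\sigma-\eta)<\eta$ | $\dfrac{2(\sigma-\eta)}{1+2\sigma-2\eta}$ |

The first exponent is that of Lepski and Spokoiny. The third also occurs in the estimation of the $L_2$-norm of a density (Goldenshluger and Lepski, 2022). To our knowledge the second is new, and the full diagram is new even for a uniform null density and known margins.

The test combines unbiased estimators of power sums of orders 2, 3 and 6, computed on a grid of empirical quantiles. Several of its ingredients are known. Unbiased polynomial estimation of norms appears in Lepski, Nemirovski and Spokoiny (1999), and double and triple collisions are used for discrete testing by Batu and Canonne (2017). Reconstruction from cell averages is due to Donoho (1994). The lower bound uses Ingster's sparse priors and the truncated second moment method; see Ingster and Suslina (2003), and Bhattacharya and Mukherjee (2021) for multinomials.

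Section 2 introduces the function classes, Section 3 the test and Section 4 the optimality criterion. The results are stated in Section 5 and discussed in Section 6. Sections 7 and 8 prove the upper and lower bounds. Three technical lemmas are proved in the appendices.

## 2. Functional Setting

Throughout, $C$ and $\delta$ are positive constants that may change from line to line. They do not depend on $n$, on the level or on the density considered, and they are uniform over the compact set of values of $(s,1/p)$ under study. Inequalities are meant for $n$ large. With a level $j$ we always associate $h=2^{-j}$ and $m=2^{jd}$, and $Q$ runs over the $m$ dyadic cubes of side $h$.

### 2.1 Besov balls

Fix a power of two $r$, as large as desired; the test does not use it. Let $\Delta^r_y$ be the $r$-th difference with step $y$. For $f\in L_p([0,1]^d)$ and $0<s<r$, set

$$\omega_r(f,t)_p=\sup_{|y|_\infty\le t}\|\Delta^r_yf\|_p,\qquad |f|_{s,p}=\sup_{0<t\le1}t^{-s}\omega_r(f,t)_p,$$

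where the norm is taken over the points at which the difference is defined. We write $\mathcal B_{s,p}(M)=\{f:|f|_{s,p}\le M\}$. For densities, these balls are equivalent, up to the radius, to the Besov bodies defined by sufficiently regular wavelets.

### 2.2 Expansion from cell integrals

A *regular grid* is a sequence of product partitions of $[0,1]^d$ with two properties. At level $j$ each axis is cut into $2^j$ intervals with lengths in $[h/2,2h]$, and each interval is split in two at the next level. We denote by $\hat Q$ the cell whose position corresponds to $Q$.

**Lemma 1.** *Fix a regular grid, $1\le p\le2$ and $f\in\mathcal B_{s,p}(2M)$. There are functions $f_j$ converging to $f$ in $L_p$ such that, for $2^j\ge2r$, $1\le k\le6$ and $g_j=f_j-f_{j-1}$,*

$$\|f_j\|_k^k+\|g_j\|_k^k\le Cm^{k-1}\sum_Q\Big|\int_{\hat Q}f\Big|^k,\qquad \|g_j\|_p\le Cm^{-\sigma},\qquad \|g_j\|_2\le Cm^{\eta-\sigma}.$$

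*Proof.* A cell $E$ of level $j-\log_2r$ contains $r^d$ cells of level $j$. On $E$, let $f_j$ be the polynomial of degree less than $r$ in each variable that has the same integrals as $f$ on these cells. It exists and is unique: in one dimension one interpolates a primitive at $r+1$ points, and in general one takes tensor products. After rescaling, the interpolation nodes vary in a compact set of distinct points. This gives the bound on $\|f_j\|_k$. The bound on $\|g_j\|_k$ follows, because the integrals of level $j-1$ are sums of $2^d$ integrals of level $j$.

The map $f\mapsto f_j$ is thus uniformly bounded on $L_p(E)$, and it reproduces polynomials of degree less than $r$. Whitney's inequality in averaged form (DeVore and Popov, 1988) states that

$$\inf_{\deg P<r}\|f-P\|_{L_p(E)}^p\le Ch^{-d}\int_{|y|_\infty\le2h}\int_{u,\,u+ry\in E}|\Delta^r_yf(u)|^p\,du\,dy .$$

Summing over $E$ gives $\|f-f_j\|_p\le Ch^s$, hence the bound on $\|g_j\|_p$. Finally $g_j$ is a polynomial on each $\hat Q$, so $\|g_j\|_2\le Cm^\eta\|g_j\|_p$. ∎

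## 3. Statistical Procedures

We observe $n$ independent copies of a vector in $\mathbb R^d$, $d\ge2$, with continuous margins and copula density $c$. The model is a family of copula densities $\mathcal C_\Lambda=\{c_\lambda:\lambda\in\Lambda\}$. Set $\ell=\log\log n$ and $\kappa=\log\ell$.

### 3.1 Estimation of power sums

Define

$$H_k(N,a)=\sum_{i=0}^k\binom ki N(N-1)\cdots(N-i+1)\,(-a)^{k-i}.$$

The exponential generating function of these polynomials is $(1+x)^Ne^{-ax}$. Hence

$$H_k(N,a)=\sum_{i=0}^k\binom kiH_i(N,\mu)(\mu-a)^{k-i}.\tag{1}$$

If $N$ is Poisson with mean $\mu$, then

$$\mathbb E\prod_{l\le q}(1+x_l)^Ne^{-\mu x_l}=\exp\Big\{\mu\Big(\prod_{l\le q}(1+x_l)-1-\sum_{l\le q}x_l\Big)\Big\}.$$

Every monomial in the exponent has degree at least two. Comparing coefficients gives

$$\mathbb E H_i(N,\mu)H_{i'}(N,\mu)=i!\,\mu^i\mathbf 1_{i=i'},\qquad \mathbb EH_i(N,\mu)^q\le C_{i,q}(\mu+\mu^{iq/2}),\tag{2}$$

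where the inequality holds for $i\ge1$ and even $q\ge2$. In particular $H_k(N,a)$ is unbiased for $(\mu-a)^k$.

### 3.2 Test procedure

Let $n_1$ be the largest power of two not exceeding $n/3$, and put $\nu=n_1/m$. At level $j$, cut each axis at the order statistics of ranks $n_1h,2n_1h,\dots,n_1-n_1h$ among the first $n_1-1$ observations. This defines cells $\hat Q$.

Draw an independent Poisson variable $n_2$ with mean $n_1$. If $n_2>2n_1$, accept the model. Otherwise let $N_Q$ be the number of the next $n_2$ observations that fall in $\hat Q$, and set

$$a_Q(\lambda)=n_1\int_Qc_\lambda,\qquad T_{j,k}(\lambda)=\sum_QH_k(N_Q,a_Q(\lambda)),\qquad t_{j,k}=1+\sqrt{m\nu^k\ell}.$$

The test is

$$D_\Lambda=\mathbf 1\Big\{\min_{\lambda\in\Lambda_n}\ \max_{j\in J,\ k\in\{2,3,6\}}\frac{T_{j,k}(\lambda)}{t_{j,k}}>K\Big\},$$

where

$$J=\Big\{j:\ \log n\vee\frac{\kappa^{14}n^{2-2\gamma}}{\ell}\le m\le\frac{n^2}{\log^4n}\Big\}.$$

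The finite set $\Lambda_n$ and the constants $\gamma$ and $K$ are specified in Section 5. The test uses the data only through their ranks.

## 4. Minimax Theory

### 4.1 The testing problem

Fix $M>0$. Let $\mathcal T$ be the set of $\tau=(s,p)$ with $1\le p\le\infty$ and $d\eta<s<r$, with the topology of $(s,1/p)$. The alternative at distance $v$ is

$$\Gamma(\tau,v)=\Big\{\text{copula densities }c\in\mathcal B_{s,p}(M):\ \inf_{\lambda\in\Lambda}\|c-c_\lambda\|_2\ge v\Big\}.$$

For a compact set $\mathcal S\subset\mathcal T$ and a function $v$ on $\mathcal S$, the risk of a possibly randomized test $D$ is

$$\mathcal R(D,v)=\sup_{\lambda\in\Lambda}\mathbb P_{c_\lambda}(D=1)+\sup_{\tau\in\mathcal S}\ \sup_{c\in\Gamma(\tau,v(\tau))}\mathbb P_c(D=0).$$

The suprema also run over all continuous margins.

### 4.2 Adaptation

We call $v_n$ an *adaptive minimax rate* on $\mathcal S$ if, for every $\alpha\in(0,1)$, there are $a,A>0$ such that

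$$\liminf_n\inf_D\mathcal R(D,av_n)\ge\alpha,\qquad \limsup_n\inf_D\mathcal R(D,Av_n)\le\alpha .$$

## 5. Main Results

With $\zeta=(\sigma-4\eta)_+$, define

$$\rho_1=\Big(\frac{\ell^{\sigma-\eta}}{n^{2\sigma-\eta}}\Big)^{\frac1{1+4\sigma-2\eta}},\qquad \rho_2=\Big(\frac{\ell^{\zeta}}{n^{2(\sigma-\eta)}}\Big)^{\frac1{1+2(\sigma-\eta)+2\zeta}},\qquad v_n(\tau)=\rho_1\vee\rho_2 .$$

Let $\beta_1,\beta_2$ be the exponents of $1/n$ in $\rho_1,\rho_2$, and let $\beta=\beta_1\wedge\beta_2$. Note that $\beta_1<1/2$. Cross-multiplication shows that $\beta_2<\beta_1$ exactly in zones II and III, so $\beta$ is the exponent in the table. If $p\ge2$, then $\rho_1=\rho_2=(\sqrt\ell/n)^{2s/(4s+d)}$. For each $p<2$, the equality $\beta_1=\beta_2$ holds for only finitely many $s$.

Both bounds use the following assumption.

* **A0.** There is $B$ such that $c_\lambda\le B$ for all $\lambda$. For large $n$ there is a set $\Lambda_n\subset\Lambda$ with at most $n^B$ elements such that every $c_\lambda$ is within $1/n$, in supremum norm, of some $c_{\lambda'}$ with $\lambda'\in\Lambda_n$.

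The second part holds when $\Lambda$ is a compact subset of a Euclidean space and $\lambda\mapsto c_\lambda$ is Hölder continuous in supremum norm, as in Gayraud and Tribouley (2009).

### 5.1 Lower bound

* **AInf.** Some $c_0\in\mathcal C_\Lambda$ is bounded away from zero and satisfies $|c_0|_{s,p}<M$ for all $\tau\in\mathcal S$.

**Theorem 1.** *Let $\mathcal S=[s_1,s_2]\times\{p\}\subset\mathcal T$, and assume A0 and AInf. For every $\alpha\in(0,1)$ there is $a>0$ such that the following hold, even if the margins are known.*

1. *If $s_1<s_2$, then $\liminf_n\inf_D\mathcal R(D,av_n)\ge\alpha$. For $p\ge2$, one value of $a$ serves for all $\alpha$.*
2. *If $s_1=s_2$, then $\liminf_n\inf_D\mathcal R(D,an^{-\beta})\ge\alpha$.*

The interval can be arbitrarily short, so the bound applies within each zone separately.

### 5.2 Upper bound

* **A1.** $\mathcal C_\Lambda\subset\mathcal B_{s,p}(M)$ for all $\tau\in\mathcal S$.
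* **A2.** $\sup_\lambda\omega_1(c_\lambda,t)_2\le Ct^\gamma$ for $0<t\le1$, where $2\max_{\mathcal S}\beta_1\le\gamma\le1$.

These assumptions concern the model only. The inclusion A1 is also used in the proof of Gayraud and Tribouley. For a uniformly Lipschitz model, A2 holds with $\gamma=1$ whatever $\mathcal S$ is. It is also automatic in a range that includes theirs.

**Proposition 1.** *Suppose that $d\ge4$, or that $s(p\wedge2)\ge1$ on $\mathcal S$. Then A0 and A1 imply A2 with $\gamma=2\max_{\mathcal S}\beta_1$.*

*Proof.* Take $\tau$ maximizing $\beta_1$ and put $y=4\sigma-2\eta$, so that $\gamma=y/(1+y)<1$. Boundedness and A1 give $\omega_r(c_\lambda,t)_2\le Ct^{s'}$, where

$$s'=\frac{s(p\wedge2)}2=\frac d4\cdot\frac{y+2\eta}{1+2\eta}.$$

If $y\ge1$, then $s'\ge(y+1)/4\ge\gamma$. If $y<1$, then $\gamma<y\wedge\frac12$, while $s'\ge y$ under the first hypothesis and $s'\ge\frac12$ under the second. So $s'\ge\gamma$ in all cases. Conclude by Marchaud's inequality (Johnen and Scherer, 1977):

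$$\omega_1(f,t)_2\le Ct\Big(\|f\|_2+\int_t^1\omega_r(f,x)_2\,x^{-2}dx\Big).\qquad∎$$

Call $\tau$ *critical* if $\sigma=4\eta\le2/21$. The critical points form the boundary between zones II and III.

**Theorem 2.** *Let $\mathcal S\subset\mathcal T$ be compact, and assume A0, A1 and A2. If $K$ exceeds a constant depending only on $B$ and $d$, then*

$$\lim_n\ \sup_\lambda\mathbb P_{c_\lambda}(D_\Lambda=1)=0 .\tag{3}$$

*If $\mathcal S$ has no critical point, then for every $\alpha>0$ there is $A$ such that*

$$\limsup_n\ \sup_{\tau\in\mathcal S}\ \sup_{c\in\Gamma(\tau,Av_n(\tau))}\mathbb P_c(D_\Lambda=0)\le\alpha .\tag{4}$$

*If $p\ge2$ on $\mathcal S$, then (4) holds with $\alpha=0$ and a constant $A$. For every compact $\mathcal S$, it holds with $\alpha=0$ and $A=\log^5n$.*

### 5.3 Optimality

The two theorems together give the following.

**Theorem 3.** *Let $\mathcal S\subset\mathcal T$ be compact, and assume A0, A1, A2 and AInf. Then $\beta$ is the minimax exponent at every point of $\mathcal S$. If $\mathcal S$ has no critical point and contains a set $[s_1,s_2]\times\{p\}$ with $s_1<s_2$, then $v_n$ is an adaptive minimax rate on $\mathcal S$, and $D_\Lambda$ attains it.*

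For $d=2$, $p\ge2$ and $s\ge1/2$ we recover the rate of Gayraud and Tribouley, without their bound on the alternatives.

## 6. Discussion

For any compact $\mathcal S$ and large $M$, all the assumptions hold with $\gamma=1$ for independence in any dimension. They also hold for the bivariate Frank, Plackett, Ali–Mikhail–Haq and Farlie–Gumbel–Morgenstern families, with the parameter in a compact subset of the interior of its range. The test then depends on neither $\mathcal S$ nor $M$.

For $p<2$, the embedding of $B^s_{p,\infty}$ in $B^{s-d\eta}_{2,\infty}$ would give the exponent $2(\sigma-\eta)/(1+4\sigma-4\eta)$, which is always smaller than $\beta$. Take $d=2$ and $p=1$. For $s=2$ the embedding gives $1/3$, whereas $\beta=3/8$. For $s=5/4$ the white noise formula gives $3/10$, whereas $\beta=1/5$.

The least favourable alternatives explain the zones. In zone I they consist of many bumps, none above the noise level of its cell. In zone III there is one high peak, which is likely to contain no observation. In zone II there are many high peaks. The pairs of observations they produce are hidden among the pairs expected under the model, and they are just too light to produce a triple. This zone is narrow: it requires $21/11<p<2$ and $s<2d/21$.

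We do not determine the exact logarithmic factor at critical points. As in Gayraud and Tribouley (2009), the model itself must be bounded, which excludes Gaussian and Clayton null hypotheses. The results are asymptotic, and the constants have not been tuned for practice.

## 7. Proof of Theorem 2

Since the test uses only ranks, we may assume that the margins are uniform. Since $\mathbb P(n_2>2n_1)\to0$, we may assume that $n_2$ further observations are always available. Given the first subsample, the counts $N_Q$ of one level are then independent Poisson variables with means $\mu_Q=n_1\int_{\hat Q}c$.

### 7.1 Expansion of the statistics

Put

$$z_Q(\lambda)=\mu_Q-a_Q(\lambda),\qquad V_{j,k}(\lambda)=\sum_Q|z_Q(\lambda)|^k,\qquad w=m\nu^k .$$

By (1),

$$T_{j,k}(\lambda)=\sum_Qz_Q(\lambda)^k+\sum_{i=1}^k\binom ki\sum_QH_i(N_Q,\mu_Q)\,z_Q(\lambda)^{k-i}.\tag{5}$$

The next lemma controls the effect of the unknown margins. Beyond level $\max J$ we continue the grid by bisection.

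**Lemma 2.** *There is an event $\Omega$, determined by the first subsample and of probability tending to one uniformly in $c$, on which the grid is regular and the following holds. For $j\in J$ and $\|c_\lambda-c_{\lambda'}\|_\infty\le1/n$, the numbers $z_Q^0=n_1\int_{\hat Q}c_\lambda-a_Q(\lambda')$ satisfy*

$$|z_Q^0|\le C\kappa\sqrt\nu,\qquad \sum_Q|z^0_Q|^k\le C\kappa^{k-7}\sqrt{m\nu^k\ell}\quad(2\le k\le12).$$

From now on, probabilities are conditional on a first subsample in $\Omega$. The following deviation bound holds for every density $c$, bounded or not.

**Lemma 3.** *Fix $\delta_0>0$. Let $j\in J$ with $m\ge n^{\delta_0}$, let $k\in\{2,3,6\}$ and let $x\ge1+\sqrt w$. With probability at least $1-C(w/x^2+x^{-1/6}+n^{-\delta})$,*

$$\Big|T_{j,k}(\lambda)-\sum_Qz_Q(\lambda)^k\Big|\le\frac{V_{j,k}(\lambda)+x}2\qquad\text{for all }\lambda\in\Lambda_n .$$

The last lemma is a computation of exponents. Write $v=v_n(\tau)$ and

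$$m_*=\frac{n^2v^4}\ell,\qquad m^*=n^{2/(1+2\sigma-2\eta)},\qquad \Xi(m)=\frac m{m_*}\wedge\frac{m^*}m .$$

Observe that

$$\rho_0:=(m^*)^{\eta-\sigma}\le\rho_2\le v .\tag{6}$$

For $k\in\{3,6\}$ and $q_k=k-2+2k\eta$, define $\Phi_k$ and $\Psi_k$ by

$$\Phi_k(m)^{q_k}=m^{2(k-1)\eta-2(k-2)\sigma}n^{-2k\eta}\ell^{2\eta},\qquad \Psi_k(m)^{q_k}=m^{4(k-1)\eta-2(k-2)\sigma}n^{-4k\eta}.$$

**Lemma 4.** *There is $\epsilon\ge0$ such that, for every $\tau\in\mathcal S$, some $k\in\{3,6\}$ satisfies*

$$\Phi_k(m)+\Psi_k(m)\le Cv^2\,\Xi(m)^{-\epsilon}\qquad(m_*\le m\le m^*).$$

*If $\mathcal S$ has no critical point, one can take $\epsilon>0$.*

### 7.2 Proof of Relation (3) (first type error)

Let $c=c_\lambda$, and choose $\lambda'\in\Lambda_n$ as in A0. Then $z_Q(\lambda')=z^0_Q$ and $\mu_Q\le2^dB\nu$. By Lemma 2, $|\mathbb ET_{j,k}(\lambda')|\le Ct_{j,k}/\kappa$. By (2), (5) and Lemma 2 with exponent $2k$,

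$$\operatorname{Var}T_{j,k}(\lambda')\le C_0\sum_Q\big(\nu^k+|z_Q^0|^{2k}\big)\le C_0w\big(1+C\kappa^5\sqrt{\ell/m}\big)\le2C_0w,$$

where $C_0$ depends only on $B$ and $d$.

Next consider fourth moments. If $\nu\ge1$, then (1), (2) and Lemma 2 give

$$\sum_Q\mathbb EH_k(N_Q,a_Q(\lambda'))^4\le C\kappa^{24}w^2/m .$$

If $\nu<1$, the falling factorial of order $i$ vanishes unless $N_Q\ge i$, so its fourth moment is at most $C\nu^i$. The definition of $H_k$ then bounds the same sum by $Cw$.

The Fuk–Nagaev inequality (Nagaev, 1979) states that independent centred variables satisfy

$$\mathbb P\Big(\sum X_i\ge x\Big)\le C_1x^{-4}\sum\mathbb EX_i^4+\exp\Big(-\frac{x^2}{C_1\sum\mathbb EX_i^2}\Big),$$

with $C_1$ absolute. Take $x=Kt_{j,k}/2$ and $K^2\ge16C_0C_1$. We obtain

$$\mathbb P\big(T_{j,k}(\lambda')>Kt_{j,k}\big)\le\frac{C\kappa^{24}}m+\frac{Cw}{(1+w\ell)^2}+\frac1{\log^2n}.$$

Both $m$ and $w$ are geometric in $j$, and $J$ has $O(\log n)$ elements. The sum over $j$ and $k$ is therefore $O(\kappa^{24}/\log n+1/\ell)$. This proves (3).

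### 7.3 Proof of Relation (4) (second type error)

We may replace $p$ by $p\wedge2$, since this enlarges the ball and changes neither $\eta$ nor $v$. Let $j_*$ be the first level with $m\ge m_*$, and $j^*$ the last level with $m\le m^*$. We use the level $j_*$ and the levels $j_*<j\le j^*$, if there are any.

These levels belong to $J$. Indeed $n^\delta\le m_*\le n^{2-\delta}$ and $m^*\le n^{2-\delta}$. Moreover, by A2,

$$v^4\ge\rho_1^4\ge\ell^\delta n^{-2\gamma}\ge\kappa^{14}n^{-2\gamma}.$$

**Step 1: consequences of acceptance.** Let $y_j\ge1$ be numbers to be chosen. Apply Lemma 3 with $x=y_jt_{j,k}$, at all the levels used and for the three values of $k$. Its conclusions hold together outside an event of probability at most

$$C\sum_jy_j^{-1/6}+o(1).\tag{7}$$

Suppose that they hold and that $D_\Lambda=0$. Then some $\lambda\in\Lambda_n$ satisfies $T_{j,k}(\lambda)\le Kt_{j,k}$ for all $j$ and $k$. We claim that, at the levels used,

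$$V_{j,k}(\lambda)\le Cy_jt_{j,k},\qquad k=2,3,6.\tag{8}$$

For even $k$ this is immediate. For $k=3$ and $\nu>1$, it follows from $V_{j,3}\le V_{j,2}^{3/4}V_{j,6}^{1/4}$. For $k=3$ and $\nu\le1$, we use $z_Q\ge-B\nu$, which gives

$$V_{j,3}\le\sum_Qz_Q^3+2B\nu V_{j,2}\le Kt_{j,3}+\tfrac12(V_{j,3}+y_jt_{j,3})+Cy_j\nu t_{j,2}.$$

Since $\nu t_{j,2}\le t_{j,3}$, (8) follows.

**Step 2: the $L_2$-distance.** Put $f=c-c_\lambda$, which lies in $\mathcal B_{s,p}(2M)$. We have $n_1\int_{\hat Q}f=z_Q(\lambda)-z^0_Q$, where $z^0_Q$ is taken with $\lambda'=\lambda$. By (8) and Lemmas 1 and 2,

$$\|f_j\|_k^k+\|g_j\|_k^k\le Cy_jm^{k-1}n^{-k}t_{j,k}.\tag{9}$$

At level $j_*$, with $k=2$, this gives $\|f_{j_*}\|_2^2\le Cy_{j_*}\sqrt{m_*\ell}/n=Cy_{j_*}v^2$.

For $j_*<j\le j^*$ and $k\in\{3,6\}$, Hölder's inequality, Lemma 1 and (9) give

$$\|g_j\|_2^2\le\|g_j\|_p^{2(k-2)/q_k}\big(\|g_j\|_k^k\big)^{4\eta/q_k}\le Cy_j\big(\Phi_k(m)+\Psi_k(m)\big).$$

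The two terms come from the two terms of $t_{j,k}$, and we used $4\eta/q_k\le1$.

For the remaining levels, Lemma 1 and (6) give $\sum_{j>j^*}\|g_j\|_2\le Cv$. Lemma 4 now yields

$$\|c-c_\lambda\|_2\le Cv\Big(y_{j_*}^{1/2}+\sum_{j_*<j\le j^*}y_j^{1/2}\,\Xi(m)^{-\epsilon/2}\Big).\tag{10}$$

**Step 3: choice of the $y_j$.** Suppose that $\mathcal S$ has no critical point. Take $y_{j_*}=Y\ge1$, and $y_j=Y\,\Xi(m)^{\epsilon/2}$ at the other levels. The sums in (7) and (10) are dominated by geometric series starting from the two ends of the range. So (7) is at most $CY^{-1/6}+o(1)$, and the right side of (10) is at most $C\sqrt Yv$, with $C$ independent of $Y$. Choose $Y$ with $CY^{-1/6}\le\alpha$, and then $A>C\sqrt Y$. For $c\in\Gamma(\tau,Av)$, inequality (10) is impossible. This proves (4).

For a general $\mathcal S$, take $y_j=\log^7n$. Then (7) tends to zero, and the right side of (10) is $O(v\log^{9/2}n)$.

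If $p\ge2$, Lemma 1 directly gives $\sum_{j>j_*}\|g_j\|_2\le Cm_*^{-\sigma}=Cv$. Only the pair $(j_*,2)$ is then needed, with $y_{j_*}=1$. Since $t_{j_*,2}\ge n^\delta$, the exceptional probability in Lemma 3 is $O(1/\ell)$. ∎

## 8. Proof of Theorem 1

We take uniform margins. In part 1 we shorten $[s_1,s_2]$ so that it lies in a single zone and so that, for large $n$, $v=v_n(\tau)$ equals $\rho_1$ in zone I and $\rho_2$ in zones II and III. Sections 8.1 to 8.4 treat zones I and II, and Section 8.5 treats zone III. Below, $\theta\in(0,1)$ is a small constant, and $C$ does not depend on $\theta$.

### 8.1 Discretisation of $\mathcal S$

Put $m=m(s)=n^2v^4/\ell$. This is continuous in $s$, and $\log m=(2-4\beta)\log n+O(\log\ell)$ with $\beta$ strictly increasing in $s$. Hence there is a set $\mathcal S_n$ of at least $\delta\sqrt{\log n}$ values of $s$ for which the numbers $m(s)$ are powers of $2^d$, with successive ratios at least $e^{\sqrt{\log n}}$.

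For $s\in\mathcal S_n$ define

$$\pi=\begin{cases}1/2&\text{if }p\ge2,\\ \sqrt{\ell/m}&\text{in zone I with }p<2,\\ \ell^4n^{-2}v^{-10}&\text{in zone II,}\end{cases}\qquad b=\frac{\theta v}{\sqrt\pi},\qquad N=m\pi .$$

The definitions of $\rho_1$ and $\rho_2$ give, in all three cases,

$$v\,\pi^\eta m^\sigma=1.\tag{11}$$

In zone I we have $nb^2\le\theta^2m$. In zone II we have $\beta<\beta_1<1/8$, so $v\ge n^{-1/8+\delta}$. Therefore, in that zone,

$$b\to\infty,\qquad N\Big(\frac{nb}m\Big)^3=\theta^3,\qquad n(b\pi)^2=\frac{\theta^2\ell^4}{nv^8}\to0,\qquad \frac{N^2}m=\frac{\ell^7}{n^2v^{16}}\to0.\tag{12}$$

In all cases $\pi\le1/2$ and $N\ge n^\delta$.

### 8.2 A prior on the alternatives

Let $g^{(i)}$ denote the integral of $g$ over all variables except the $i$-th. The operator

$$\mathsf Pg=g-\sum_ig^{(i)}+(d-1)\int g$$

is the orthogonal projection onto the functions with zero margins. By Jensen's inequality, its norm is at most $2d$ on every $L_p$ and for $|\cdot|_{s,p}$.

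Fix a nonzero smooth function $\varphi$ with $0\le\varphi\le1$, supported in $(0,1/4)^d$. Let $\varphi_Q(u)=\varphi((u-u_Q)/h)$, where $u_Q$ is the lower corner of $Q$. If $g$ is a linear combination of the $\varphi_Q$, the Cauchy–Schwarz inequality gives $\|g^{(i)}\|_2^2\le4^{1-d}\|g\|_2^2$. Hence

$$\|\mathsf Pg\|_2^2\ge\|g\|_2^2-\sum_i\|g^{(i)}\|_2^2\ge\tfrac12\|g\|_2^2 .\tag{13}$$

Let $\xi_Q$ be independent Bernoulli variables with parameter $\pi$, and call $Q$ *active* if $\xi_Q=1$. Set

$$g=b\sum_Q(\xi_Q-\pi)\varphi_Q,\qquad f=\mathsf Pg,\qquad G=b\sum_Q\xi_Q\varphi_Q,\qquad R=G-f .$$

Call $\xi$ *good* if

$$\sum_Q\xi_Q\le2N,\qquad \max_i\|G^{(i)}\|_\infty\le3v\log^2n,\qquad \inf_\lambda\|c_0+f-c_\lambda\|_2\ge\theta v\|\varphi\|_2/5 .$$

We check that $\xi$ is good with probability tending to one, uniformly in $s$. The first condition follows from Chebyshev's inequality.

For the second, Bernstein's inequality shows that, with probability tending to one, each of the $d/h$ coordinate slabs of width $h$ contains at most $2\pi h^{1-d}+\log^2n$ active cubes. Then $G^{(i)}\le2b\pi+bh^{d-1}\log^2n$. Here $b\pi\le v$ and $bh^{d-1}\le b/\sqrt m\le v$.

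For the third, take two independent copies of $\xi$. Their Hamming distance is binomial with mean at least $N$, so it exceeds $N/2$ with probability at least $1-e^{-N/8}$. By (13), the two functions $f$ are then more than $\theta v\|\varphi\|_2/2$ apart. Thus a fixed $L_2$-ball of radius $\theta v\|\varphi\|_2/4$ contains $c_0+f$ with probability at most $e^{-N/16}$. A union bound over $\Lambda_n$ and A0 give the third condition.

Now let $\xi$ be good. Then $\int G\le2b\pi$ and

$$|R|\le Cb\pi+\sum_iG^{(i)}=o(1).\tag{14}$$

So $c_0+f\ge G\ge0$, and $c_0+f$ is a copula density. Also $\sum_Q|\xi_Q-\pi|\le3N$. Hence $\|g\|_p\le Cb\pi^{1/p}$, and the derivatives of $g$ of order $r$ have $L_p$-norm at most $Ch^{-r}b\pi^{1/p}$. With (11), this gives

$$|f|_{s,p}\le Cm^\sigma b\pi^{1/p}\le C\theta .$$

By AInf, for $\theta$ small we have $c_0+f\in\Gamma(\tau,av)$ with $a=\theta\|\varphi\|_2/5$.

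### 8.3 Reduction to a second moment

A Poisson process with intensity $2nc$ has at least $n$ points with probability tending to one. It therefore suffices to prove the lower bound when this process is observed. Write $\mathbb E_0$ for expectation under $c_0$. The likelihood ratio of $c_0+f$ is $L_f=\prod_i(1+f/c_0)(X_i)$, where the $X_i$ are the points of the process.

In zone II, let $E_\xi$ be the event that no active cube contains more than two points. In zone I, let $E_\xi$ be the sure event. Define

$$\mathcal L_s=\mathbb E_\xi\big[\mathbf 1_{\xi\text{ good}}\,L_f\mathbf 1_{E_\xi}\big],\qquad \mathcal L=\frac1{|\mathcal S_n|}\sum_{s\in\mathcal S_n}\mathcal L_s .$$

In zone I, $\mathbb E_0\mathcal L\to1$. In zone II, under $c_0+f$ with $\xi$ good, each cube has mean count at most $Cnb/m$. By (12), $E_\xi$ then fails with probability at most $C\theta^3$. Thus $\mathbb E_0\mathcal L\ge1-C\theta^3-o(1)$.

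Let $s,s'\in\mathcal S_n$, and mark with a prime all objects attached to $s'$, with $\xi'$ independent of $\xi$. Assume $m\le m'$, and put

$$\Theta=\frac{n^2b^2b'^2\pi\pi'}{m'}=\theta^4\ell\sqrt{m/m'} .$$

We prove below that, uniformly in $s$ and $s'$,

$$\mathbb E_0\mathcal L_s\mathcal L_{s'}\le\exp(C\Theta+o(1)).\tag{15}$$

For $s\ne s'$ we have $\Theta\to0$. Hence, for $\theta$ small,

$$\mathbb E_0\mathcal L^2\le1+o(1)+C(\log n)^{C\theta^4-1/2}=1+o(1).$$

The risk of any test $D$ is at least

$$\mathbb E_0[D+(1-D)\mathcal L]\ge1-\big(\mathbb E_0(\mathcal L-1)^2\big)^{1/2}.$$

This is $1-o(1)$ in zone I, and at least $1-C\theta^{3/2}-o(1)$ in zone II. Part 1 follows in these zones.

For part 2, use the single value of $s$, with $v=\rho_1$ in zone I and $v=\rho_2$ in zone II. Replace $\ell$ by a number in $[1,C]$ chosen so that $m$ is a power of $2^d$. This is possible because, for fixed $n$, $m$ is proportional to a nonzero power of $\ell$. Then $v\asymp n^{-\beta}$, and (15) gives $\mathbb E_0\mathcal L^2\le\exp(C\theta^4+o(1))$. We conclude in the same way.

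### 8.4 Proof of Relation (15)

For good $\xi,\xi'$ and any event $E$,

$$\mathbb E_0[L_fL_{f'}\mathbf 1_E]=\exp\Big(2n\int\frac{ff'}{c_0}\Big)\tilde{\mathbb P}(E),\tag{16}$$

where $\tilde{\mathbb P}$ is the Poisson law with intensity $2n(c_0+f)(c_0+f')/c_0$. We fix a good $\xi$, bound (16) by a nonnegative function of $\xi'$, and integrate this bound over all $\xi'$.

**Zone I.** Since $\mathsf P$ is self-adjoint, the exponent in (16) equals $\sum_{Q'}x_{Q'}(\xi'_{Q'}-\pi')$, where

$$x_{Q'}=2nb'\int\varphi_{Q'}\,\mathsf P(f/c_0).$$

We have $\|\mathsf P(f/c_0)\|_\infty\le Cb$ and $\|\mathsf P(f/c_0)\|_2^2\le Cb^2\pi$. Therefore

$$|x_{Q'}|\le Cnbb'/m'\le C\theta^2\le1,\qquad \pi'\sum_{Q'}x_{Q'}^2\le C\Theta .$$

For $|x|\le1$ we have $\mathbb Ee^{x(\xi'_{Q'}-\pi')}\le e^{\pi'x^2}$. This gives (15).

**Zone II.** For an active cube $Q$ of $\xi$, let $k_Q$ be the number of active cubes of $\xi'$ inside $Q$. Let $\mathcal O$ be the set of active $Q$ with $k_Q\ge1$, and let $\tilde\mu_Q$ be the mean count of $Q$ under $\tilde{\mathbb P}$. Then

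$$\tilde{\mathbb P}(E_\xi\cap E_{\xi'})\le\prod_{Q\in\mathcal O}e^{-\tilde\mu_Q}(1+\tilde\mu_Q)^2 .$$

The function $GG'$ vanishes outside the cubes of $\mathcal O$, and $GG'\le(c_0+f)(c_0+f')$. So $\sum_{\mathcal O}\tilde\mu_Q\ge2n\int GG'/c_0$. With $E=E_\xi\cap E_{\xi'}$, (16) is thus at most

$$\exp\Big(2n\int\frac{ff'-GG'}{c_0}\Big)\prod_{Q\in\mathcal O}(1+\tilde\mu_Q)^2 .\tag{17}$$

Consider the exponential first. We have $|ff'-GG'|\le G|R'|+G'|R|+|RR'|$. Apply (14) and the identities

$$\int GG'^{(i)}=\int G^{(i)}G'^{(i)}=\int G^{(i)}G',\qquad \int G^{(i)}G'^{(i')}=\int G\int G'\quad(i\ne i').$$

The exponent in (17) is then at most

$$Cnb\pi b'\pi'+\sum_{Q'}x_{Q'}\xi'_{Q'},\qquad\text{where now }\ x_{Q'}=Cnb'\sum_i\int G^{(i)}\varphi_{Q'} .$$

By (12), the first term is $o(1)$, and $\pi'\sum x_{Q'}\le Cnb\pi b'\pi'=o(1)$. Moreover $0\le x_{Q'}\le1$, because $nb'/m'\le1$ and $\|G^{(i)}\|_\infty=o(1)$.

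For the product, put $\chi=nbb'/m'$. Since $c_0+f\le Cb$,

$$\tilde\mu_Q\le Cnb\int_Q(1+G')\le C(1+\chi k_Q).$$

For $k_Q\ge1$ this gives $(1+\tilde\mu_Q)^2\le U^{k_Q}$, where $U=C(1+\chi^2)$.

The resulting bound on (17) is a product over the independent variables $\xi'_{Q'}$. At most $2Nm'/m$ cubes $Q'$ lie in an active cube of $\xi$. The expectation of the bound is therefore at most

$$\exp\Big(o(1)+2\pi'\sum_{Q'}x_{Q'}+6U\frac{NN'}m\Big).$$

Finally $N=\ell^3v^{-6}$ and $v\le v'$, so $NN'/m\le N^2/m\to0$. Since $\chi^2NN'/m=\Theta$, this proves (15).

### 8.5 Zone III

Fix one value of $s$. Here $\eta>0$ and $v=n^{-\beta}=\sqrt{m^*}/n$. Since $\beta<1/2$, we have $m^*/n\to\infty$. Take a level with $m\asymp m^*$ and one cube $Q$, and set

$$b=\theta m/n,\qquad f=\mathsf P(b\varphi_Q).$$

Then

$$\|f-b\varphi_Q\|_\infty\le Cbh^{d-1}\le C\theta\sqrt m/n,\qquad |f|_{s,p}\le Cbm^{\sigma-1/p}\le C\theta .$$

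For small $\theta$, $c_0+f$ is therefore a copula density in $\mathcal B_{s,p}(M)$. Integrating over $Q$ only, and using $c_\lambda\le B$ and $b\to\infty$, we get

$$\inf_\lambda\|c_0+f-c_\lambda\|_2\ge(b\|\varphi\|_2-C)m^{-1/2}\ge\delta\theta v .$$

The total variation distance between the two laws of the sample is at most $n\|f\|_1\le C\theta$. The risk is thus at least $1-C\theta$, which proves both parts in zone III. ∎

If $0<\sigma\le\eta$, the same construction with $m\asymp n^2$ gives a separation $\delta\theta$ that does not tend to zero. The restriction $\sigma>\eta$ is therefore necessary.

## Appendix A: Proof of Lemma 2

Put $t=\kappa/\sqrt n$. Let $\Omega$ be the event that, on every axis and at every level $j\le\max J$, the intervals $\hat I_l$ of the grid satisfy:

* (a) $h/2\le|\hat I_l|\le2h$;
* (b) each endpoint is within $t$ of the corresponding dyadic point;
* (c) $\sum_l(|\hat I_l|-h)^2\le\kappa/n$.

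These conditions concern one uniform coordinate at a time, so the following bounds do not depend on $c$.

Uniform spacings are normalized exponential variables. Hence $|\hat I_l|=S_l/S$, where the $S_l$ of one level are independent Gamma variables with shape $n_1h$, and their sum $S$ is the same at all levels. Since $n_1h\ge\delta\log^2n$, Chernoff's bound shows that all the ratios $S_l/(n_1h)$ lie in $[3/4,5/4]$ with probability tending to one. This gives (a). Condition (b) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For (c), note that

$$\sum_l(|\hat I_l|-h)^2\le S^{-2}\sum_l(S_l-n_1h)^2 .$$

The last sum has mean $n_1$ and variance at most $9n_1^2h$. On $\{S\ge n_1/2\}$, condition (c) therefore fails at level $j$ with probability at most $Ch/\kappa^2$. Summing over $j$ gives $\mathbb P(\Omega)\to1$.

Work on $\Omega$, and first take $\lambda'=\lambda$. By (a) and (b), the symmetric difference of $Q$ and $\hat Q$ has volume at most $Ch^{d-1}t$. Since $d\ge2$,

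$$|z_Q^0|\le Cnh^{d-1}t\le C\kappa\sqrt\nu .$$

Let $\psi$ be the coordinatewise increasing, piecewise affine bijection of the cube that maps each $Q$ onto $\hat Q$. Then $\|\psi-\mathrm{id}\|_\infty\le t$. For $0\le x\le1$, the map $(1-x)\,\mathrm{id}+x\psi$ is a bijection of the cube with Jacobian at least $2^{-d}$. Integrating along these maps gives $\|g\circ\psi-g\|_2\le Ct\|\nabla g\|_2$ for smooth $g$. Consequently

$$\|c_\lambda\circ\psi-c_\lambda\|_2\le C\inf_g\big(\|c_\lambda-g\|_2+t\|\nabla g\|_2\big)\le C\omega_1(c_\lambda,t)_2\le Ct^\gamma .$$

The middle inequality is the equivalence between the $K$-functional and the modulus of continuity (Johnen and Scherer, 1977). A change of variables gives

$$|z_Q^0|\le n_1B\big||\hat Q|-|Q|\big|+n_1\int_Q|c_\lambda\circ\psi-c_\lambda| .$$

By (a) and (c), $\sum_Q(|\hat Q|-|Q|)^2\le Ch^{d-1}\kappa/n$. Using $1/h\le\sqrt m$ and the definition of $J$, we obtain

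$$\sum_Q|z_Q^0|^2\le C\nu\big(\kappa/h+\kappa^2n^{1-\gamma}\big)\le C\kappa^{-5}\nu\sqrt{m\ell}.$$

For general $\lambda'$, each $z_Q^0$ changes by at most $\nu/n$, which preserves both bounds. The bound for exponent $k$ follows from $\sum|z_Q^0|^k\le\max|z_Q^0|^{k-2}\sum|z_Q^0|^2$. ∎

## Appendix B: Proof of Lemma 3

We start with an elementary inequality. Suppose that $W\ge1\vee\sqrt w$ and $\sum_Q|z_Q|^k\le W$. Then

$$\nu\le W^{2/k}m^{-1/k},\qquad \sum_Q|z_Q|^u\le m^{(1-u/k)_+}W^{u/k}\quad(u>0).$$

For $1\le i<k$, it follows that each of the three quantities

$$\nu^i\sum_Q|z_Q|^{2(k-i)},\qquad \nu\sum_Q|z_Q|^{2k-i-1},\qquad \nu\max_Q|z_Q|^{2(k-i)-1}\tag{18}$$

is at most $W^2m^{-1/k}$.

We now separate the part of $z_Q(\lambda)$ that may be large, which does not depend on $\lambda$. Put $e_Q=(\mu_Q-B\nu)_+$. Since $0\le a_Q(\lambda)\le B\nu$,

$$\mu_Q\le B\nu+e_Q,\qquad e_Q\le|z_Q(\lambda)|,\qquad |z_Q(\lambda)-e_Q|\le B\nu\wedge|z_Q(\lambda)| .$$

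Set $W_0=\sum_Qe_Q^k+x$ and $W=V_{j,k}(\lambda)+x$, so that $W\ge W_0$.

Let $Z$ be the double sum in (5) with $e_Q$ in place of $z_Q(\lambda)$. By (2), and by (18) applied to the $e_Q$,

$$\mathbb EZ^2\le C\sum_{i=1}^k\sum_Q(\nu^i+e_Q^i)e_Q^{2(k-i)}\le C\big(w+W_0^2m^{-1/k}+W_0^{2-1/k}\big).$$

By Chebyshev's inequality,

$$\mathbb P(|Z|>W_0/4)\le C\big(w/x^2+m^{-1/k}+x^{-1/k}\big).\tag{19}$$

The rest of the double sum is $\sum_{i=1}^{k-1}\binom kiZ_i(\lambda)$, where

$$Z_i(\lambda)=\sum_QH_i(N_Q,\mu_Q)\,d_Q,\qquad d_Q=z_Q(\lambda)^{k-i}-e_Q^{k-i}.$$

Here $|d_Q|\le C|z_Q|^{k-i-1}(\nu\wedge|z_Q|)$. So $d_Q^2$ is bounded both by $C|z_Q|^{2(k-i)}$ and by $C\nu|z_Q|^{2(k-i)-1}$. Since $\mu_Q^i\le C(\nu^i+|z_Q|^i)$, (18) gives

$$\sum_Q\mu_Q^id_Q^2+\max_Qd_Q^2\le CW^2m^{-1/k}.$$

Rosenthal's (1970) inequality states that, for independent centred variables and $q\ge2$,

$$\mathbb E\Big|\sum X_Q\Big|^q\le C_q\Big\{\Big(\sum\mathbb EX_Q^2\Big)^{q/2}+\sum\mathbb E|X_Q|^q\Big\}.$$

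With (2) and $\sum_Q\mu_Q=n_1$, it gives, for even $q$,

$$\mathbb E|Z_i(\lambda)|^q\le C_q\Big\{\Big(\sum_Q\mu_Q^id_Q^2\Big)^{q/2}+n\max_Q|d_Q|^q\Big\}\le C_q\,nW^qm^{-q/(2k)} .$$

By Markov's inequality and a union bound, the probability that $|\sum_{i<k}\binom kiZ_i(\lambda)|>W/4$ for some $\lambda\in\Lambda_n$ is at most $C_qn^{B+1-\delta_0q/12}$. This is $O(1/n)$ for $q$ large. Together with (19), it proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Substitution in the definitions gives

$$\Big(\frac{\Phi_k(m_*)}{v^2}\Big)^{q_k}=\Big(\frac{\rho_1}v\Big)^{2(k-2)(1+4\sigma-2\eta)}\le1,\qquad \Psi_k(m^*)=\rho_0^2\le v^2 .\tag{20}$$

When $\sigma\ge4\eta$, it also gives

$$\Big(\frac{\Psi_3(m_*)}{v^2}\Big)^{q_3}=\Big(\frac{\rho_2}v\Big)^{2(1+4\sigma-10\eta)}\le1 .\tag{21}$$

Both $\Phi_k$ and $\Psi_k$ are multiples of powers of $m$. A decreasing power that is at most $v^2$ at $m_*$ satisfies the required bound with some $\epsilon>0$. So does an increasing power that is at most $v^2$ at $m^*$. By compactness, it suffices to argue in a neighbourhood of each point of $\mathcal S$.

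1. If $\sigma>4\eta$, take $k=3$. Both functions decrease, and (20) and (21) apply.

2. If $2\eta<\sigma<4\eta$, take $k=3$. If $5\eta/4<\sigma<5\eta/2$, take $k=6$. In both cases $\Phi_k$ decreases and $\Psi_k$ increases, so (20) applies.

3. If $\sigma<4\eta/3$, take $k=3$. Both functions increase. Since $\sigma-\eta<1/6$, we have $m^*\ge n^{3/2+\delta}$. Therefore $(\Phi_3/\Psi_3)^{q_3}=(\ell n^3/m^2)^{2\eta}\le1$ at $m^*$, and (20) applies.

4. If $\sigma=4\eta>2/21$, take $k=3$. The function $\Phi_3$ decreases. At the point itself, $\Psi_3$ is constant and equal to $n^{-2\beta_2}$, and $\beta_2>\beta_1$. By continuity of the exponents, in a neighbourhood of the point we have $\Psi_3(m)\le n^{-\delta}v^2$ for all $1\le m\le n^2$. This suffices because $\Xi(m)\le n^2$.

These cases cover all non-critical points. Near a critical point, $\Phi_3$ decreases. The function $\Psi_3$ is at most $v^2$ on $[m_*,m^*]$, by (21) if $\sigma\ge4\eta$ and by (20) otherwise. The bound then holds with $\epsilon=0$. ∎
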